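\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\beps}{\bar\varepsilon}

\title{\bf A Short Proof of Selection Consistency for Transfer Learning
with Conditional Spike-and-Slab Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transfer learning can detect signals that are too weak for the target data
alone. Zhang, Zhang, Qu, Zhu and Shen expressed this in a selection consistency
theorem for their Bayesian method CONCERT. We give a short, self-contained proof.
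Its probabilistic part is a bound on the fourth root of the posterior odds, which
applies to all wrong models in the same way and allows approximate sparsity. The
conclusion and rates are those of the original theorem, and its sparse projection
condition is not needed. Four points in the printed hypotheses have to be fixed,
among them the constant in the signal threshold, and we give a counterexample for
each. We also obtain the estimation bounds and, under hypotheses of our own,
joint recovery of the target signals and the similarity structure.
\end{abstract}

\section{Introduction}
\label{sec:intro}

When a regression has many covariates and few observations, data from related
studies can supply the missing information. Methods such as those of
\citet{li2022} and \citet{tian2023} use a source when its whole coefficient
vector is near that of the target. The CONCERT method of \citet{zhang2024}
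decides covariate by covariate, through a spike-and-slab prior on each
difference between a source coefficient and a target coefficient. Its main
guarantee, Theorem~1 of that paper, is that the true target model has posterior
probability $1-O(p^{-1})$ under a signal condition governed by the pooled sample
size. Their Theorems~2 and~3 extend this to estimation and to an unknown
similarity structure.

One difficulty in such a result is the number of competing models.
\citet{narisetty2014} and \citet{yang2016} divide the wrong models into classes
and bound the posterior odds uniformly in each class. The latter use a sparse
projection condition on the maximum of a Gaussian process, which
\citet{zhang2024} adopt. The posterior-ratio approach of \citet{narisetty2014}
also underlies the recent transfer learning analysis of \citet{chen2026}. The
route closest to ours is that of \citet{rossell2022}, refined by
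\citet{rognon2025}. It bounds the expected posterior probability of each model by
integrating tail bounds for Bayes factors, with different bounds for models that
do and do not contain the truth, and then sums over models.

A second difficulty is that the true model holds only approximately. Small
coefficients and the shrinkage from the slab create a bias. At leading order this
bias can consume the whole allowance made for it in the prior of
\citet{zhang2024}. Separating it from the noise by
$\|x+y\|^2\le2\|x\|^2+2\|y\|^2$ would therefore prove a weaker theorem.

We deal with both difficulties in one lemma. The bias is a single vector, common
to all models, so one Gaussian coordinate carries all of its interaction with the
noise. For a model with $m$ errors the remaining noise has dimension at most $m$,
and it multiplies the expected fourth root of the odds by at most $2^{m/2}$. The
sum over models is then a binomial expansion. The proof uses no maximal
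inequality, no integration of tail bounds and no Bayes factor calculations for
separate classes of models.

Several ingredients are borrowed. The joint design for shared coefficients and
contrasts is that of the data shared lasso \citep{gross2016,ollier2017}. Writing
a ridge penalty as extra observations is classical \citep{marquardt1970}.
Comparing two models inside their union and summing expectations model by model
both appear in \citet{rossell2022}. Taking roots before summing is familiar from
Bayesian nonparametrics \citep{walker2004}.

Our results are as follows. Firstly, we prove Theorem~1 of \citet{zhang2024}
without the sparse projection condition. Read literally, that theorem is false,
so we fix four points in its hypotheses and show that none can be left open.
Secondly, we deduce its estimation bounds. Lastly, we prove the conclusion of
their Theorem~3. Two hypotheses of that theorem, B.2.1 and B.2.2, appear only in a
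supplement that was not available to us. We use explicit conditions instead, and
do not claim that theirs imply ours. The supplement also holds the original
proofs, so our comparison with them rests on the main text.

Section~\ref{sec:meth} writes the posterior in terms of projections.
Section~\ref{sec:theory} states the results, Section~\ref{sec:examples} gives the
counterexamples, and Section~\ref{sec:conc} concludes. Complete proofs follow in
the Supplementary Material, of which Section~\ref{app:main} is the whole proof of
the main theorem.

\section{Methodology}
\label{sec:meth}

\subsection{The Conditional Spike-and-Slab Model}

The target ($k=0$) and the sources ($k\in[K]=\{1,\dots,K\}$) satisfy
\[
 y^{(k)}=X^{(k)}(\beta+\delta^{(k)})+\varepsilon^{(k)},\qquad
 X^{(k)}\in\mathbb R^{n_k\times p},\qquad \delta^{(0)}=0 .
\]
The errors are independent Gaussians with a common known variance. The slab
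variances are multiples of it, so we rescale it to be one. Put
$N=\sum_{k=0}^Kn_k$, $\theta_{(0,j)}=\beta_j$ and
$\theta_{(k,j)}=\delta_j^{(k)}$ for $k\in[K]$. Stacking the datasets gives
$y=W\theta+\varepsilon$ with $\varepsilon\sim \mathcal N(0,I_N)$, which defines
the matrix $W$.

Under the CONCERT prior the coordinates of $\theta$ are independent. The
coordinate $(k,j)$ is drawn from $\mathcal N(0,\tau_k^2)$ with probability $q_k$
and is zero otherwise. We also write $\eta=\tau_0$. The model $M$ is the support
of $\theta$. It is identified with $(S,T)$, where $S$ is the support of $\beta$
and $T_k$ that of $\delta^{(k)}$. The prior is restricted to $|S|\le L_s$ and
$|T_k|\le L_t$.

\subsection{The Posterior in Terms of Projections}

Append one artificial observation for each coordinate:
\[
 V=\begin{pmatrix}W\\ \operatorname{diag}(\tau_k^{-1})_{(k,j)}\end{pmatrix},
 \qquad z=\begin{pmatrix}y\\0\end{pmatrix},
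 \qquad \beps=\begin{pmatrix}\varepsilon\\0\end{pmatrix}.
\]
Let $V_M$ consist of the columns in $M$, let $P_M$ be the orthogonal projection
on their span, and let $\vol(M)=\det(V_M^\top V_M)^{1/2}$. Within model $M$ the
posterior density is proportional to $\exp(-\|z-V\theta\|^2/2)$. Integrating out
$\theta$ gives
\begin{equation}\label{eq:post}
 \Pi(M\mid y)\propto\omega(M)\,e^{\|P_Mz\|^2/2},\qquad
 \omega(M)=\frac1{\vol(M)}\prod_{(k,j)\in M}\frac{q_k}{(1-q_k)\tau_k}.
\end{equation}

\section{Theoretical Results}
\label{sec:theory}

Write $\ell=\log p$. Norms without a subscript are Euclidean, and $v_G$ is the
vector $v$ with its entries outside $G$ set to zero. Given thresholds $\zeta_j$
and $h_j^{(k)}$, the true model $M^*=(S^*,T^*)$ is
\[
 S^*=\{j:|\beta_j^*|\ge\zeta_j\},\qquad
 T_k^*=\{j:|\delta_j^{(k)*}|\ge h_j^{(k)}\}.
\]
It belongs to the model space, and $s^*=|S^*|$. The sources that share covariate
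$j$ form the set $H^{(j)}=\{k\in[K]:j\notin T_k^*\}$. Put
\[
 n^{(j)}=n_0+\sum_{k\in H^{(j)}}n_k,\qquad
 n_S=n_0+\sum_{k\in\bigcup_{j\in S}H^{(j)}}n_k .
\]
Let $\tilde X^{(k)}$ be $X^{(k)}$ with the span of its columns in $T_k^*$
projected out, let $\tilde X^{(0)}=X^{(0)}$, and let $\tilde X$ be the
$N\times p$ stack of these matrices. Implied constants, and the meaning of
``$p$ large'', depend only on the constants in the assumptions. The quantities
$K$, $s^*$, $L_s$, $L_t$ and the exponents $r$, $r_k$ below may vary with $p$.

\subsection{Oracle Results with Known $T^*$}

Here the posterior is conditional on $T=T^*$.

\begin{assumption}[\textbf{True model}]\label{as:true}
For constants $C_1,C_2>0$ and $c_0\in(1/2,1)$:
(i) $\|\E y^{(k)}\|^2\le C_1n_k\ell$ for $0\le k\le K$;
(ii) $\|\tilde X\beta^*_{S^{*c}}\|^2\le C_2\ell/2$;
(iii) $\sum_{k=1}^K\|\tilde X^{(k)}\delta^{(k)*}_{T_k^{*c}}\|^2\le C_2\ell/2$;
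(iv) $n^{(j)}\ge c_0N$ for all $j$.
\end{assumption}

This is Assumption~1 of \citet{zhang2024}, unchanged.

\begin{assumption}[\textbf{Design matrix}]\label{as:design}
(i) Each column of $X^{(k)}$ has squared norm $n_k$.
(ii) For a constant $\lambda\in(0,1)$, we have
$\|\tilde Xv\|^2\ge\lambda n_S\|v\|^2$ if $v$ is supported in $S$ with
$|S|\le L_s$, and $\|X^{(k)}v\|^2\ge\lambda n_k\|v\|^2$ if $v$ is supported in
$T_k^*$.
\end{assumption}

Their Assumption~2 contains three further conditions, which we do not use. The
first is an eigenvalue bound for the target design alone. The second is the sparse
projection condition. It bounds by $(C_3\lambda\ell)^{1/2}/2$, with
$C_3\ge8/\lambda$, the expected maximum of
$|\varepsilon^\top(I-\Phi_S)\tilde X_j|/\sqrt{n^{(j)}}$ over $|S|\le L_s$ and
$j\notin S$, where $\Phi_S$ projects on the columns of $\tilde X$ in $S$. The
third is weak correlation: for some $d_1,d_2\in(0,1)$,
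$\|(I-\Phi_S)\tilde X_j\|^2\ge d_1d_2n^{(j)}$ for the same $S$ and $j$, and
$\|\tilde X_j^{(k)}\|^2\ge d_1n_k$ for $j\notin T_k^*$.

From now on let
\[
 \Gamma=C_2+\frac{3C_1}{2\lambda},\qquad c=\frac1{4\Gamma+4}.
\]

\begin{assumption}[\textbf{Prior}]\label{as:prior}
(i) $q_0\asymp p^{-1}$;
(ii) $N\eta^2\asymp p^{2r}$ with $r>1+\Gamma+8/\lambda$, and $\eta^2\ge2/3$;
(iii) $\sum_{k=1}^K\tau_k^{-2}\lesssim p^{-2}$;
(iv) $L_s\ge6s^*$.
\end{assumption}

\begin{assumption}[\textbf{Large signal}]\label{as:signal}
For $j\in S^*$, $\ \zeta_j^2\ge 8(r+1)\ell/(\lambda n^{(j)})$.
\end{assumption}

The original exponent satisfies $r>1+\Gamma+C_3$, so its whole range is covered.
The four points that we have fixed are the following.
\begin{enumerate}
\item \emph{The signal constant.} The printed condition is
$\zeta_j^2\ge C_\beta\ell/(d_1d_2n^{(j)})$, where
\[
 C_\beta=8\{3C_1/(2\lambda)+r+3+(C_2+C_3)/4\}\in[8(r+1),\,16(r+1)].
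\]
It implies Assumption~\ref{as:signal} when $d_1d_2\le\lambda$. Weak correlation
remains true when $d_1$ and $d_2$ are lowered, so this choice excludes no design.
It affects only the constant in the threshold.

\item \emph{Very large samples.} The printed prior has
$n_{S^*}\eta^2\sim n_{S^*}\vee p^{2r}$, and $n_{S^*}\asymp N$ if $s^*\ge1$. This
gives $N\eta^2\asymp p^{2r}$ when $N\le p^{2r}$, in particular when $N\le p^{18}$.
Otherwise we keep the prior and enlarge $r$ until $N\eta^2\asymp p^{2r}$, and
Assumption~\ref{as:signal} refers to the enlarged $r$. If $s^*=0$ this
enlargement costs nothing. The bound $\eta^2\ge2/3$ is automatic if $\sim$ means
asymptotic equality, or if $N=o(p^{2r})$.

\item \emph{The source slabs.} The printed Theorem~1 says nothing about $\tau_k$.
Assumption~\ref{as:prior}(iii) follows from $N\lesssim p^{2r}$ and
$n_k\tau_k^2\gtrsim p^{2r+2}$. The latter is part of the authors' later choice of
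$\tau_k$ in their Assumption~5.

\item \emph{The model size.} The original asks only that $L_s$ be large.
Assumption~\ref{as:prior}(iv) says how large.
\end{enumerate}

\begin{theorem}[\textbf{Model selection}]\label{thm:main}
Let $N\gtrsim\log p$ and let Assumptions~\ref{as:true}--\ref{as:signal} hold. For
$p$ large, with probability at least $1-4p^{-c}$,
\[
 \Pi(S^*\mid y)\ge1-p^{-1}.
\]
\end{theorem}

If this holds for $p\ge p_0$, then the original form
$\Pi(S^*\mid y)\ge1-\tilde c_1p^{-1}$ holds for every $p$ with $\tilde c_1=p_0$.
The constant $p_0$ does not depend on $K$, $s^*$, $L_s$ or $r$.

\begin{remark}
Assumption~\ref{as:signal} enters only through inequality \eqref{eq:sep} below.
The printed threshold is therefore valid with any $d_1d_2$ for which weak
correlation holds for the omitted signals jointly, that is,
$\|(I-\Phi_S)\tilde X\beta^*_{S^*}\|^2\ge
d_1d_2\sum_{j\in S^*\setminus S}n^{(j)}(\beta_j^*)^2$ whenever
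$|S\cup S^*|\le L_s$.
\end{remark}

\begin{theorem}[\textbf{Estimation}]\label{thm:est}
In the setting of Theorem~\ref{thm:main}, let $s^*\ge1$. There is a constant $C$
such that, for $p$ large and with probability at least $1-5p^{-c}$, the posterior
gives mass at least $1-2p^{-1}$ to the event
\[
 S=S^*,\qquad
 \frac{\|\beta-\beta^*_{S^*}\|_1}{\sqrt{s^*}}\le\|\beta-\beta^*_{S^*}\|
 \le C\sqrt{\frac{s^*+\log p}{n_{S^*}}}.
\]
\end{theorem}

Theorem~2 of \citet{zhang2024} has center $\beta^*$ and radii of order
$s^*(\ell/n_{S^*})^{1/2}$ and $(s^*\ell/n_{S^*})^{1/2}$ in the two norms. It
follows from Theorem~\ref{thm:est} when the corresponding norms of
$\beta^*_{S^{*c}}$ are at most of these orders. This condition is also necessary,
since the posterior concentrates on vectors supported in $S^*$. We therefore do
not need the form of their supplementary Assumption~A.0.1.

\subsection{Adaptive Results with Unknown $T^*$}

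Now the posterior ranges over $T$ as well.

\begin{assumption}[\textbf{Design and source priors}]\label{as:sources}
(i) Assumption~\ref{as:true}(ii)--(iii) holds with each $\tilde X^{(k)}$ replaced
by $X^{(k)}$.
(ii) $\|X^{(k)}v\|^2\ge\lambda n_k\|v\|^2$ for $0\le k\le K$ and all $v$ with at
most $2(L_s+L_t)$ nonzero entries.
(iii) Uniformly in $k\in[K]$, $q_k\asymp p^{-1}$ and
$n_k\tau_k^2\asymp p^{2r_k}$ with $r_k\ge r+1$.
\end{assumption}

\begin{assumption}[\textbf{Dissimilarity and identifiability}]\label{as:ident}
There is a constant $a\in(0,1]$ with the following properties.
(i) For $j\in S^*$ and $j\in T_k^*$, respectively,
\[
 \zeta_j^2\ge\frac{40(r+1)\ell}{a\lambda n^{(j)}},\qquad
 (h_j^{(k)})^2\ge\frac{40(r_k+1)\ell}{a\lambda n_k}.
\]
(ii) Put $\kappa=2\Gamma+20+\log(N/n_0)/(2\ell)$. For every $j$ and every
$G\subseteq H^{(j)}$ with $n^{(j)}-\sum_{k\in G}n_k<aN$,
\[
 \sum_{k\in G}(r_k+1)\ge(r+1)+\sum_{k\in[K]\setminus H^{(j)}}(r_k+1)+\kappa .
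\]
\end{assumption}

Part (i) follows from Assumptions~4 and~6 of \citet{zhang2024} when
$d_1d_2\le a\lambda/5$. Part (ii) concerns models that move $\beta_j$ and
compensate through the contrasts. Such a move must either be seen by a fixed
fraction of the data or be expensive under the prior. The condition is vacuous if
$n_0\ge aN$. It also allows $n_0=o(N)$. Indeed, suppose that the sources have a
common size and a common exponent $r_k\ge r+\kappa$, and take $a=2c_0-1$. Any $G$
as in (ii) has $\sum_{k\in G}n_k>(1-c_0)N\ge N-n^{(j)}$. Hence
$|G|>K-|H^{(j)}|$, and (ii) holds.

\begin{theorem}[\textbf{Joint selection}]\label{thm:joint}
Let $N\gtrsim\log p$ and $K=o(\log p)$, and let
Assumptions~\ref{as:true}--\ref{as:ident} hold. For $p$ large, with probability
at least $1-4p^{-c}$,
\[
 \Pi(S^*,T^*\mid y)\ge1-p^{-1}.
\]
The conclusion of Theorem~\ref{thm:est} also holds for this posterior.
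\end{theorem}

The sets of transferable sources for the individual covariates are functions of
$(S,T)$, so they are recovered with at least the same posterior probability.

\section{Counterexamples}
\label{sec:examples}

Each example satisfies the printed hypotheses of Theorem~1 of \citet{zhang2024}
and violates its conclusion as $p\to\infty$. They correspond, in order, to the
four points above. We take $K=1$, $q_0=1/p$, $L_s$ fixed, $n_k\ge p$ and
$X^{(k)\top}X^{(k)}=n_k\Sigma$. Unless stated otherwise, $n_0=n_1=p$,
$\delta^{(1)*}=0$ and $n_{S^*}\eta^2=p^{2r}$. The sparse projection condition
holds with a constant $C_3$, because its maximum is over at most $(p+1)^{L_s+1}$
centered Gaussians of bounded variance. The exponent $r$ is any admissible
constant.

\begin{example}[Signal constant]
Let $S^*=[20]$ and $L_s=120$. Let $\Sigma$ be block diagonal, equal to
$(21I-\mathbf 1\mathbf 1^\top)/20$ on $S^*$ and to the identity elsewhere. Then
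$\lambda=1/20$. The first block has inverse
$\frac{20}{21}(I+\mathbf 1\mathbf 1^\top)$, whose diagonal entries are below $2$,
so weak correlation holds with $d_1d_2=1/2$. Put $\beta_j^*=\zeta_j=
(2C_\beta\ell/N)^{1/2}$ on $S^*$, and $\beta_j^*=0$ elsewhere. Then
$\|\E y\|^2=2C_\beta\ell\le32(r+1)\ell$. By \eqref{eq:post},
\[
 \log\frac{\Pi(S^*\mid y)}{\Pi(\emptyset\mid y)}
 \le\tfrac12\{\|\E y\|+O_P(1)\}^2-20(r+1)\ell+O(1)
 \le-4(r+1)\ell+O_P(\sqrt\ell).
\]
Thus $\Pi(S^*\mid y)\to0$ in probability.
\end{example}

\begin{example}[Very large samples]
Let $\Sigma=I$, $\eta=1$ and $\log N/\ell\to\infty$, and let $\beta^*$ have one
nonzero entry, at the printed threshold. The log odds of $S^*$ against
$\emptyset$ are $-\frac12\log N+O_P(\ell)\to-\infty$.
\end{example}

\begin{example}[Source slabs]
Let $\Sigma=I$, $n_0=2p$, $\beta^*=0$, $\delta^{(1)*}=(1,0,\dots,0)^\top$ and
$T_1^*=\{1\}$. As $\tau_1\to0$ the posterior tends to that of the pooled
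regression. There the log odds of $\{1\}$ against $S^*=\emptyset$ are
$(1+o_P(1))N/18$. So the conclusion fails if $\tau_1$ decreases fast enough.
\end{example}

\begin{example}[Model size]
Let $L_s=s^*=2$. For orthonormal $u_j$, take the columns of $X^{(k)}/\sqrt{n_k}$
to be $u_1$, $u_2$, $(u_1+u_2)/2\pm u_3/\sqrt2$ and $u_5,\dots,u_p$. Any three are
linearly independent, so the design conditions hold with fixed constants. The
first two columns have the same sum as the next two. Equal signals on $\{1,2\}$
and on $\{3,4\}$ thus give the same law of $y$, and the conclusion cannot hold for
both.
\end{example}

\section{Conclusion}
\label{sec:conc}

Selection consistency of CONCERT follows from a Gaussian moment bound and a
comparison of volumes. The moment bound assumes nothing about the design or the
model space, which is why it serves for both known and unknown $T^*$. We have not
treated the variational posterior, nor sought the best constants in
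Assumptions~\ref{as:prior} and~\ref{as:signal}.

\appendix
\section*{Supplementary Material}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

For a model $M$, let $A=M\setminus M^*$ be its added coordinates,
$D=M^*\setminus M$ its deleted coordinates, and $m=|A|+|D|$. We use two Gaussian
facts. Let $Z$ be centered Gaussian with covariance at most $I$, let $u$ be a unit
vector, and let $P$ be an orthogonal projection of rank at most $m$. Then
\begin{equation}\label{eq:gauss}
 \PP(|u^\top Z|>t)\le2e^{-t^2/2},\qquad \E\,e^{\|PZ\|^2/4}\le2^{m/2}.
\end{equation}
The second follows by diagonalizing the covariance of $PZ$.

\subsection{The Posterior Odds}

\begin{lemma}\label{lem:odds}
Restrict the posterior to any family of models containing $M^*$. Suppose that
$\E z=\mu+b$, where $P_{M^*}\mu=\mu$ and $\|b\|^2\le2\Gamma\ell$. Define
\[
 g(M)=\log\frac{\omega(M^*)}{\omega(M)}+\frac14\|(I-P_M)\mu\|^2
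      -\min(m,2)(\Gamma+1)\ell .
\]
Then
\[
 \PP\{\Pi(M^*\mid y)<1-p^{-1}\}\le2p^{-c}
 +p^{1/4}\sum_{M\ne M^*}2^{m/2}e^{-g(M)/4}.
\]
\end{lemma}

\begin{proof}
Write $z=\mu+\xi$ with $\xi=b+\beps$, and choose a unit vector $u$ with
$b\in\mathbb Ru$. Let $E$ be the event $(u^\top\xi)^2\le2(\Gamma+1)\ell$. By
\eqref{eq:gauss},
$\PP(E^c)\le2\exp\{-(\sqrt{\Gamma+1}-\sqrt\Gamma)^2\ell\}\le2p^{-c}$.

Fix $M$. The projections $R_A=P_{M\cup M^*}-P_{M^*}$ and
$R_D=P_{M\cup M^*}-P_M$ have ranks $|A|$ and $|D|$. They satisfy $R_A\mu=0$ and
$R_D\mu=(I-P_M)\mu$. Since $\|x+x'\|^2\ge\frac12\|x\|^2-\|x'\|^2$,
\begin{equation}\label{eq:diff}
 \|P_Mz\|^2-\|P_{M^*}z\|^2=\|R_Az\|^2-\|R_Dz\|^2
 \le\|R_A\xi\|^2+\|R_D\xi\|^2-\tfrac12\|(I-P_M)\mu\|^2 .
\end{equation}
Consider the space spanned by $u$ and the ranges of $R_A$ and $R_D$, and let $P$
project on the orthogonal complement of $u$ in it. Then $P$ has rank at most $m$
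and $Pb=0$. So each of $\|R_A\xi\|^2$ and $\|R_D\xi\|^2$ is at most
$(u^\top\xi)^2+\|P\beps\|^2$, and one of them vanishes if $m=1$. On $E$,
\eqref{eq:post} and \eqref{eq:diff} therefore give
\[
 \Pi(M\mid y)\le\frac{\Pi(M\mid y)}{\Pi(M^*\mid y)}\le e^{-g(M)+\|P\beps\|^2}.
\]
The fourth root is subadditive, so by \eqref{eq:gauss},
\[
 \E\big[\{1-\Pi(M^*\mid y)\}^{1/4}\mathbf 1_E\big]
 \le\sum_{M\ne M^*}2^{m/2}e^{-g(M)/4}.
\]
Markov's inequality completes the proof.
\end{proof}

\subsection{The Bias}

\begin{lemma}\label{lem:bias}
In the setting of Theorem~\ref{thm:main} and for $p$ large, there is a vector
$\bar\theta=(\bar\beta,\bar\delta)$ supported in $M^*$, with
$\bar\beta=\beta^*_{S^*}$, such that $\|\E z-V\bar\theta\|^2\le2\Gamma\ell$.
Under Assumption~\ref{as:sources}(i) we may take
$\bar\delta^{(k)}=\delta^{(k)*}_{T_k^*}$.
\end{lemma}

\begin{proof}
Let $\bar\delta^{(k)}$ be the least squares coefficient of
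$\E y^{(k)}-X^{(k)}\bar\beta$ on the columns in $T_k^*$. The residual
$\rho=\E y-W\bar\theta$ has blocks
$\tilde X^{(k)}(\beta^*_{S^{*c}}+\delta^{(k)*}_{T_k^{*c}})$, so
$\|\rho\|^2\le2C_2\ell$ by Assumption~\ref{as:true}(ii)--(iii).
Assumption~\ref{as:sources}(i) gives the same bound for the second choice of
$\bar\delta$, and the rest of the proof applies to both.

The vector $\tilde X\bar\beta$ is an orthogonal projection of
$W\bar\theta=\E y-\rho$. Since $N\to\infty$,
\[
 \lambda c_0N\|\bar\beta\|^2\le\|\tilde X\bar\beta\|^2
 \le(\|\E y\|+\|\rho\|)^2\le(1+o(1))\,C_1N\ell .
\]
Also $\|X^{(k)}\bar\beta\|\le\sqrt{n_kp}\,\|\bar\beta\|$ by the normalization of
the columns, and hence
\[
 \sqrt{\lambda n_k}\,\|\bar\delta^{(k)}\|\le\|X^{(k)}\bar\delta^{(k)}\|
 \le\|\E y^{(k)}\|+\|\rho\|+\|X^{(k)}\bar\beta\|\lesssim\sqrt{n_kp\ell}.
\]
By Assumption~\ref{as:prior}(ii)--(iii) and $c_0>1/2$,
\[
 \|\E z-V\bar\theta\|^2
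 =\|\rho\|^2+\frac{\|\bar\beta\|^2}{\eta^2}
  +\sum_{k=1}^K\frac{\|\bar\delta^{(k)}\|^2}{\tau_k^2}
 \le\Big(2C_2+\frac{3C_1}{2c_0\lambda}+o(1)\Big)\ell\le2\Gamma\ell.\qedhere
\]
\end{proof}

\subsection{The Sum over Models}

We apply Lemma~\ref{lem:odds} with $\mu=V\bar\theta$ to the models $M=(S,T^*)$.
If $\theta$ is supported in such a model, then projecting out the contrasts gives
\begin{equation}\label{eq:re}
 \|V\theta\|^2\ge\|\tilde X\beta\|^2\ge\lambda n_S\|\beta\|^2
 \ge\lambda\sum_jn^{(j)}\beta_j^2 .
\end{equation}
Adding a column of $V$ to a model multiplies the volume by the \emph{height} of
that column, its distance from the span of those already present. By
\eqref{eq:re}, a target column added within the model space has squared height
between $\lambda c_0N$ and $N+\eta^{-2}$. It therefore lowers $\log\omega$ by
$(r+1)\ell+O(1)$. Building $M$ and $M^*$ from $M\cap M^*$ gives
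\[
 \log\frac{\omega(M^*)}{\omega(M)}=(|A|-|D|)(r+1)\ell+O(m).
\]
If $|A|\ge5|D|$, put $t=|A|-|D|$. Otherwise put $t=|A|+|D|$. In the second case
$|S\cup S^*|\le6s^*\le L_s$, so \eqref{eq:re} applies to $\bar\theta-\theta$ for
every $\theta$ supported in $M$. With Assumption~\ref{as:signal} it gives
\begin{equation}\label{eq:sep}
 \|(I-P_M)\mu\|^2\ge\lambda\sum_{j\in S^*\setminus S}n^{(j)}(\beta_j^*)^2
 \ge8|D|(r+1)\ell .
\end{equation}
In both cases the first two terms of $g(M)$ sum to at least $t(r+1)\ell-O(m)$.
Moreover $t$ is an integer with $t\ge2m/3$, so $t\ge\min(m,2)$. Since
$r-\Gamma>1+8/\lambda>9$, for $p$ large we obtain
\[
 g(M)\ge t(r-\Gamma)\ell-O(m)\ge6m\ell .
\]
At most $\binom pm$ models have $m$ errors. Hence
\[
 \sum_{M\ne M^*}2^{m/2}e^{-g(M)/4}\le(1+\sqrt2\,p^{-3/2})^p-1\le2p^{-1/2},
\]
and Lemma~\ref{lem:odds} bounds the failure probability by
$2p^{-c}+2p^{-1/4}\le4p^{-c}$. \qed

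\section{Proofs of Theorems~\ref{thm:est} and~\ref{thm:joint}}

\subsection{Proof of Theorem~\ref{thm:est}}
\label{app:est}

Given $y$ and $M=M^*$, a posterior draw can be written as
$V\theta=P_{M^*}(z+Z)$, with $Z$ an independent standard Gaussian vector. Let
$R=P_{M^*}-P_{(\emptyset,T^*)}$, a projection of rank $s^*$. The norm of
$RV(\theta-\bar\theta)$ is the distance from $V(\theta-\bar\theta)$ to the span of
the contrast columns in $T^*$. So \eqref{eq:re} and Lemma~\ref{lem:bias} give
\[
 \sqrt{\lambda n_{S^*}}\,\|\beta-\bar\beta\|\le\|RV(\theta-\bar\theta)\|
 \le\sqrt{2\Gamma\ell}+\|R\beps\|+\|RZ\| .
\]
By \eqref{eq:gauss} and Markov's inequality, each of $\|R\beps\|^2$ and
$\|RZ\|^2$ exceeds $2s^*+4\ell$ with probability at most $p^{-1}$. The first is a
sampling probability and the second a posterior probability. Together with
Theorem~\ref{thm:main} this proves the Euclidean bound. The other bound is the
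Cauchy--Schwarz inequality. \qed

\subsection{Proof of Theorem~\ref{thm:joint}}

We apply Lemma~\ref{lem:odds} to all models $(S,T)$, with $\mu=V\bar\theta$ and
the second choice of $\bar\delta$ in Lemma~\ref{lem:bias}. Put $r_0=r$. By
Assumption~\ref{as:sources}(ii), every $\theta$ supported in $M\cup M^*$ satisfies
\begin{equation}\label{eq:split}
 \|V\theta\|^2\ge\lambda\sum_{j=1}^pf_j(\theta),\qquad
 f_j(\theta)=\sum_{k=0}^Kn_k(\beta_j+\delta_j^{(k)})^2 .
\end{equation}
We bound $g(M)$ one covariate at a time. Let $A_j=\{k:(k,j)\in A\}$,
$D_j=\{k:(k,j)\in D\}$, $m_j=|A_j|+|D_j|$ and $J=\{j:m_j>0\}$. Let
\[
 N_j=n^{(j)}-\sum_{k\in A_j\setminus\{0\}}n_k\ge n_0
\]
be the total size of the datasets that have no contrast at $j$ in $M\cup M^*$.

\emph{Volumes.} Build $M$ from $M\cap M^*$, adding the target columns first. By
\eqref{eq:split}, the column $(0,j)$ has squared height at least
$\lambda n^{(j)}$. Suppose next that adding the contrast $(k,j)$ lowers from
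$w+n_k$ to $w$ the total size of the datasets in $\{0\}\cup H^{(j)}$ with no
contrast at $j$. Its squared height is at least
\[
 \lambda\min_x\{wx^2+n_k(x+1)^2\}=\lambda n_k\frac w{w+n_k}.
\]
For each $j$ the factors $w/(w+n_k)$ telescope to $N_j/n^{(j)}\ge N_j/N$. In
building $M^*$, bound each height by the length of the column. This yields
\begin{equation}\label{eq:vol}
 \log\frac{\omega(M^*)}{\omega(M)}\ge\sum_{j\in J}\Big\{
 \sum_{k\in A_j}(r_k+1)\ell-\sum_{k\in D_j}(r_k+1)\ell
 -\frac12\log\frac N{N_j}-O(m_j)\Big\}.
\end{equation}

\emph{Covariates with $N_j\ge aN$.} For $\theta$ supported in $M\cup M^*$ we have
$f_j(\theta)\ge aN\beta_j^2$, so
\[
 N\beta_j^2+\sum_{k=1}^Kn_k(\delta_j^{(k)})^2\le2f_j(\theta)+3N\beta_j^2
 \le5f_j(\theta)/a .
\]
Apply this and \eqref{eq:split} to $\bar\theta-\theta$, with $\theta$ supported in
$M$. By Assumption~\ref{as:ident}(i), covariate $j$ contributes at least
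$2\sum_{k\in D_j}(r_k+1)\ell$ to $\frac14\|(I-P_M)\mu\|^2$. Since
$r_k+1>\Gamma+10$, this contribution and the $j$th term of \eqref{eq:vol} sum to
at least $m_j(\Gamma+10)\ell-O(m_j)$.

\emph{Covariates with $N_j<aN$.} We have
$D_j\subseteq\{0\}\cup([K]\setminus H^{(j)})$. Assumption~\ref{as:ident}(ii) with
$G=A_j\setminus\{0\}$ shows that the $j$th term of \eqref{eq:vol} is by itself at
least $2(\Gamma+10)\ell-O(m_j)$.

\emph{The sum.} Since $\min(m,2)\le\sum_{j\in J}\min(m_j,2)$ and
$m_j\le K+1=o(\ell)$, for $p$ large
\[
 g(M)\ge\sum_{j\in J}\{9\min(m_j,2)\ell-O(m_j)\}\ge8|J|\ell .
\]
Each covariate has $2^{K+1}$ inclusion patterns, so
\[
 \sum_{M\ne M^*}2^{m/2}e^{-g(M)/4}\le(1+2^{3(K+1)/2}p^{-2})^p-1\le2p^{-1/2}.
\]
Lemma~\ref{lem:odds} gives the selection claim. The posterior given $M=M^*$ is the
same as before, so Section~\ref{app:est} gives the estimation claim. \qed

\begin{thebibliography}{99}

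\bibitem[Chen et al.(2026)]{chen2026}
Chen, P., Yang, Y., Klinger, L. and You, C. (2026).
TRACE: Adaptive credibility reweighting for robust Bayesian model selection with
source summary statistics. arXiv:2611.12352.

\bibitem[Gross and Tibshirani(2016)]{gross2016}
Gross, S. M. and Tibshirani, R. (2016).
Data shared lasso: A novel tool to discover uplift.
\emph{Computational Statistics \& Data Analysis} 101, 226--235.

\bibitem[Li et al.(2022)]{li2022}
Li, S., Cai, T. T. and Li, H. (2022).
Transfer learning for high-dimensional linear regression: Prediction, estimation
and minimax optimality.
\emph{Journal of the Royal Statistical Society, Series B} 84, 149--173.

\bibitem[Marquardt(1970)]{marquardt1970}
Marquardt, D. W. (1970).
Generalized inverses, ridge regression, biased linear estimation, and nonlinear
estimation. \emph{Technometrics} 12, 591--612.

\bibitem[Narisetty and He(2014)]{narisetty2014}
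Narisetty, N. N. and He, X. (2014).
Bayesian variable selection with shrinking and diffusing priors.
\emph{Annals of Statistics} 42, 789--817.

\bibitem[Ollier and Viallon(2017)]{ollier2017}
Ollier, E. and Viallon, V. (2017).
Regression modelling on stratified data with the lasso.
\emph{Biometrika} 104, 83--96.

\bibitem[Rognon-Vael et al.(2025)]{rognon2025}
Rognon-Vael, P., Rossell, D. and Zwiernik, P. (2025).
Improving variable selection properties with data integration and transfer
learning. arXiv:2502.15584.

\bibitem[Rossell(2022)]{rossell2022}
Rossell, D. (2022).
Concentration of posterior model probabilities and normalized $L_0$ criteria.
\emph{Bayesian Analysis} 17, 565--591. arXiv:1806.04071.

\bibitem[Tian and Feng(2023)]{tian2023}
Tian, Y. and Feng, Y. (2023).
Transfer learning under high-dimensional generalized linear models.
\emph{Journal of the American Statistical Association} 118, 2684--2697.

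\bibitem[Walker(2004)]{walker2004}
Walker, S. (2004).
New approaches to Bayesian consistency.
\emph{Annals of Statistics} 32, 2028--2043.

\bibitem[Yang et al.(2016)]{yang2016}
Yang, Y., Wainwright, M. J. and Jordan, M. I. (2016).
On the computational complexity of high-dimensional Bayesian variable selection.
\emph{Annals of Statistics} 44, 2497--2532.

\bibitem[Zhang et al.(2024)]{zhang2024}
Zhang, R., Zhang, Y., Qu, A., Zhu, Z. and Shen, J. (2024).
Covariate-elaborated robust partial information transfer with conditional
spike-and-slab prior. arXiv:2404.03764.

\end{thebibliography}
\end{document}
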